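# Tight Capacity Exponents under SETH for Boundary Bin-Pair Selection on Nearly Concave Histograms

Claude

*Autonomous unpublished manuscript*

The boundary bin-pair selection problem (BBPS problem) asks for two bins in each of $n$ histograms of length $m$, such that the chosen bins sum to at least $T$ and enclose the largest total area. Jhong and Wu solve it for integer histograms in time $O(nm^2T)$. Assuming the Strong Exponential Time Hypothesis (SETH), we determine how far the exponent of $T$ can be lowered when an arbitrary function of $n$ and a polynomial in the input length are allowed as factors.

The answer depends on the defect $\Delta$, the largest amount by which a bin lies below the concave envelope of its histogram. If $\Delta<1$, the exponent is $0$. For instances with $\Delta\le T^\alpha$, where $\alpha\in[0,1]$ is rational, it is exactly $(1+\alpha)/2$. Thus it jumps from $0$ to $1/2$ at defect one and then rises linearly to $1$. The lower bounds hold even for log-concave histograms. The upper bounds are unconditional and carry a factor $n^{O(n)}$. The same bounds hold for the modified and the general multiple-histogram-modification problems of reversible data hiding.

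**Keywords:** boundary bin-pair selection, conditional lower bounds, near-concavity, dynamic programming, multiple histogram modification

## 1. INTRODUCTION

Let $V^1,\dots,V^n$ be non-negative integer vectors of length $m$, called histograms. Two indices $\ell_i<r_i$ divide $V^i$ into two boundary bins, the bins between them, and the bins outside them. In the BBPS problem, the $2n$ boundary bins must sum to at least a given capacity $T$, and the sum of the bins between them is to be maximized.

The problem comes from reversible data hiding by multiple histogram modification (MHM), introduced by Li et al. [2]. There the boundary bins carry the message, and the outside bins are shifted and cause distortion. The general MHM problem minimizes the shifted mass per unit of capacity. The modified MHM problem, studied by Qi et al. [3], minimizes the shifted mass itself.

Jhong and Wu [1] give dynamic programs for the BBPS problem that run in time $O(nm^2T)$, and they prove no lower bound. The closest other work concerns knapsack problems, since the BBPS problem is a multiple-choice knapsack problem. Pawlewicz [4] solves the latter in time linear in the number of items plus the fourth power of the weight range. Bringmann and Cassis [5] measure near-concavity as we do, and compute the $(\max,+)$-convolution of such sequences in time near-linear in their length times the defect. Neither result gives time sublinear in $T$ when the bins are large.

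On the hardness side, Abboud, Bringmann, Hermelin and Shabtay [6] prove under SETH that the exponent $1$ of the target is optimal for Subset Sum and $k$-SUM. Their items are unrestricted, whereas the costs in a histogram are prefix sums of its capacities. We also use SETH. The $(\min,+)$-convolution hypothesis, the other usual basis for knapsack lower bounds, has been refuted [7].

In this paper, we prove the following matching bounds. The upper bounds omit a factor $n^{O(n)}$ and a polynomial in the input length. The lower bounds assume SETH and hold for every $\varepsilon>0$, even if a factor $f(n)\,m^{\delta n+O(1)}$ is allowed, where $f$ is arbitrary and $\delta=\delta(\alpha,\varepsilon)>0$.

| Defect | Achievable (Theorem 1) | Impossible (Theorem 2) |
|---|---|---|
| $\Delta<1$ | $T^0$ | |
| $\Delta\le 1$ | $T^{1/2}$ | $T^{1/2-\varepsilon}$ |
| $\Delta\le T^\alpha$, rational $\alpha\in[0,1]$ | $T^{(1+\alpha)/2}$ | $T^{(1+\alpha)/2-\varepsilon}$ |

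The case $\alpha=1$ shows that the exponent of $T$ in [1] is optimal under SETH, even for log-concave histograms. In the case $\alpha=0$, each hard histogram is an arithmetic progression with some bins raised by one.

The square root comes from the prefix-sum structure: wherever the capacity of a bin changes, the cost must curve. We use this to bound the number of states that a dynamic program needs (Lemma 4), and then construct histograms showing that the resulting exponent is optimal (Section 4).

Several tools are borrowed. Taking midpoints of lattice points of equal parity is a classical device [8], and so is pruning a dynamic program by a relaxation [9]. Checking the consistency of partial assignments with Behrend's sets [10] follows [6]. We combine this check with Chinese remaindering to make it linear in the bin indices.

## 2. Boundary Bin-Pair Selection and the Concavity Defect

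A *selection* is a sequence $\langle(\ell_i,r_i):1\le i\le n\rangle$ with $1\le \ell_i<r_i\le m$. Its capacity and its shifted mass are

$$C=\sum_{i=1}^n\big(V^i_{\ell_i}+V^i_{r_i}\big),\qquad S=\sum_{i=1}^n\Big(\sum_{j<\ell_i}V^i_j+\sum_{j>r_i}V^i_j\Big).$$

Let $N$ be the sum of all bins. The enclosed area is $N-S-C$, so the problems considered in [1] can be stated together.

**Problem.** (BBPS, Modified MHM and General MHM Problems) Given $V^1,\dots,V^n\in\mathbb Z_{\ge0}^m$ and an integer $T\ge1$, output a selection with $C\ge T$ that minimizes, respectively, $S+C$, $S$, or $S/C$.

Feasibility is tested by taking the two largest bins of every histogram. We assume that instances are feasible, so $T\le N$.

**Definition 1.** Let $\hat V$ be the pointwise smallest concave real vector with $\hat V\ge V$. The *defect* of an instance is $\Delta=\max_{i,j}(\hat V^i_j-V^i_j)$. A positive vector is *log-concave* if $V_j^2\ge V_{j-1}V_{j+1}$ for $1<j<m$.

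The vector $\hat V$ is rational and is computed from an upper convex hull. The condition $\Delta<1$ says exactly that every histogram is obtained by rounding down a concave real vector.

We use the following results and hypothesis.

* **Integer programming** (Kannan [11]). An integer solution of a rational system of linear inequalities in $d$ variables can be found, or shown not to exist, in time $d^{O(d)}$ times a polynomial in the input length.
* **Sparsification** [12]. For all $K$ and $\eta>0$ there is a constant $c$ with the following property. Every $K$-CNF formula on $\nu$ variables can be rewritten, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ $K$-CNF formulas on the same variables, each with at most $c\nu$ clauses.
* **SETH** [13]. For every $\eta>0$ there is a $K$ such that $K$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\eta)\nu})$.

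## 3. A Square-Root Algorithm for the BBPS Problem

In this section, we prove the upper bounds.

**Theorem 1.** *Each of the three problems can be solved deterministically in time*

$$n^{O(n)}\,\mathrm{poly}(m,\log N)\cdot\begin{cases}1&\text{if }\Delta<1,\\ \sqrt{T\Delta}&\text{if }1\le\Delta\le T.\end{cases}$$

First, we separate the two sides of each histogram. Put $k=2n$.

**Problem.** (Side Problem) For $1\le i\le k$, we are given a non-negative integer sequence $w_i(1),\dots,w_i(m_i)$ with $m_i\le m$, and a concave non-decreasing rational sequence $\hat w_i$ with

$$w_i\le \hat w_i\le\min\{w_i+\Delta,\ T+\Delta\}.$$

We are also given rationals $\beta$ and $\kappa\in\{1\}\cup[-m,0]$. Put $F_i(j)=\sum_{s<j}w_i(s)+\kappa w_i(j)$. Find a *solution*, that is, a vector $x\in\prod_i\{1,\dots,m_i\}$ with

$$C(x):=\sum_i w_i(x_i)\ge T,\qquad F(x):=\sum_iF_i(x_i)\le\beta,$$

or report that none exists.

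**Lemma 1.** *Each of the three problems reduces, in time $2^n\mathrm{poly}(n,m,\log N)$, to $O(2^n\log(mN))$ Side Problems of polynomial size.*

**Proof.** It suffices to answer $O(\log(mN))$ queries that ask for a selection with $C\ge T$ and $S+\kappa C\le\beta$. For the first two problems, take $\kappa=1$ or $\kappa=0$ and search over the integers $\beta\in[0,N]$. For the third, take $\beta=0$ and $\kappa=-\rho$, and bisect over $\rho\in[0,m]$. This works because the two largest bins of every histogram give $S/C\le m$, and distinct ratios differ by at least $N^{-2}$.

Fix a query. For each single bin pair of capacity at least $T$, complete it to a selection by minimizing $S+\kappa C$ separately in every other histogram. If one of these selections satisfies the query, we are done. Otherwise no selection satisfying the query uses a bin of height at least $T$.

Let $p_i$ be the index of a largest bin of $V^i$. As in Lemma 2 of [1], we may assume $\ell_i\le p_i\le r_i$. Indeed, if $p_i<\ell_i$, then replacing $\ell_i$ by $p_i$ does not decrease $C$ and increases neither $S$ nor $S+C$. The case $r_i<p_i$ is symmetric.

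Hence a cut just before or just after $p_i$ separates $\ell_i$ from $r_i$. Try all $2^n$ choices of cuts. Read each of the $2n$ parts from its outer end, and take the corresponding part of the envelope as $\hat w$. It is concave and non-decreasing, since $\hat V^i$ is largest at $p_i$. Finally, delete the indices with $\hat w>T+\Delta$. They form a suffix, and their bins exceed $T$. Discard the choice of cuts if a part is empty. $\square$

Define $\hat C$, $\hat F_i$ and $\hat F$ by replacing $w_i$ with $\hat w_i$. Prefix sums of a non-decreasing sequence are convex, and $\kappa\hat w_i$ is convex for $\kappa\le0$. For $\kappa=1$, the function $\hat F_i$ is itself a prefix sum. So $\hat F_i$ is always convex.

**Lemma 2.** *The following tasks take time $k^{O(k)}$ times a polynomial in the input length.*

*(a) Given rationals $a,b$ and some prescribed coordinates, find $x$ with $\hat C(x)\ge a$ and $\hat F(x)\le b$, or report that none exists.*

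*(b) Solve the Side Problem when $\Delta<1$.*

**Proof.** A concave sequence is the minimum of its linear pieces, and a convex sequence is the maximum of its linear pieces. So bounding a variable above by a concave function of $x_i$, or below by a convex one, takes at most $m$ linear inequalities.

For (a), multiply all values and thresholds by a common denominator. Introduce integer variables $v_i\le\hat w_i(x_i)$ and $\sigma_i\ge\hat F_i(x_i)$, and require $\sum v_i\ge a$ and $\sum \sigma_i\le b$.

For (b), we do not rescale. We have $w_i=\lfloor\hat w_i\rfloor$, so $w_i$ is non-decreasing and its prefix sums are convex. For an integer $v_i$, the condition $v_i\le\hat w_i(x_i)$ is equivalent to $v_i\le w_i(x_i)$. Impose it, together with $\sum v_i\ge T$. If $\kappa=1$, also require $\sigma_i\ge\sum_{s\le x_i}w_i(s)$ and $\sum \sigma_i\le\beta$. If $\kappa\le0$, require instead $\sigma_i\ge\sum_{s<x_i}w_i(s)$ and $\sum \sigma_i+\kappa\sum v_i\le\beta$.

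In each case we obtain an equivalent integer program with $3k$ variables. $\square$

For the rest of this section, let $1\le\Delta\le T$. For indices $j,j'$ of equal parity, define

$$\mathrm{gap}_i(j,j')=\frac{\hat F_i(j)+\hat F_i(j')}2-\hat F_i\Big(\frac{j+j'}2\Big)\ \ge 0 .$$

The next lemma says that a change in capacity forces the cost to curve.

**Lemma 3.** *If $j<j'$ have equal parity, then $\hat w_i(j')-\hat w_i(j+1)\le4\,\mathrm{gap}_i(j,j')$.*

**Proof.** Drop the index $i$ and put $\mu=(j+j')/2$. In both displays below, the two sums have equally many terms, and every term of the first is at least every term of the second. If $\kappa=1$, then

$$2\,\mathrm{gap}(j,j')=\sum_{s=\mu+1}^{j'}\hat w(s)-\sum_{s=j+1}^{\mu}\hat w(s)\ge\hat w(j')-\hat w(j+1).$$

If $\kappa\le0$, the convex term $\kappa\hat w$ contributes a non-negative amount, and

$$2\,\mathrm{gap}(j,j')\ge\sum_{s=\mu}^{j'-1}\hat w(s)-\sum_{s=j}^{\mu-1}\hat w(s)\ge\hat w(\mu)-\hat w(j)\ge\frac{\hat w(j')-\hat w(j)}2 ,$$

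where the last step is concavity. Since $\hat w(j)\le\hat w(j+1)$, the lemma follows. $\square$

Put $e=2km\Delta$. Then $0\le\hat C-C\le e$ and $|\hat F-F|\le e$. Define

$$X=\{x:\hat C(x)\ge T,\ \hat F(x)\le\beta+e\},\qquad X^\circ=\{x:\hat C(x)\ge T+e,\ \hat F(x)\le\beta-e\}.$$

Every point of $X^\circ$ is a solution, and every solution lies in $X$. A subscript $\le t$ restricts a sum to its first $t$ coordinates.

**Lemma 4.** *If $X^\circ=\emptyset$, then for every $t$ the function $C_{\le t}$ takes $O(6^kk^2m\sqrt{T\Delta})$ values on $X$.*

**Proof.** Put $D=8km\sqrt{T\Delta}$, so that $D\ge4e$. Partition $X$ into at most $2^k$ classes by the parities of the coordinates. Fix a class and a point $x^0$ in it. Call a point $x$ of this class *near* if $\sum_i\mathrm{gap}_i(x_i,x^0_i)\le D$, and *far* otherwise.

First, we consider the near points. Let $J_i$ be the set of indices $j\equiv x_i^0\pmod 2$ with $\mathrm{gap}_i(j,x^0_i)\le D$, and let $j_0=\min J_i$. For $j\in J_i$, Lemma 3 gives

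$$\hat w_i(x_i^0+1)\le\hat w_i(j)\le\hat w_i(x_i^0+1)+4D\quad\text{if }j>x^0_i,$$

$$\hat w_i(x_i^0)-4D\le\hat w_i(j_0+1)\le\hat w_i(j)\le\hat w_i(x_i^0)\quad\text{if }j_0<j\le x_i^0 .$$

The only other index is $j_0$. So for near $x$, the integer $w_i(x_i)$ lies in one of three fixed intervals of length at most $4D+\Delta\le5D$. Near points therefore give at most $3^k(5kD+1)$ values.

Next, let $x$ be far, and consider the integer point $z=(x+x^0)/2$. We have

$$\hat C(z)\ge\frac{\hat C(x)+\hat C(x^0)}2\ge T,\qquad \hat F(z)<\beta+e-D\le\beta-e .$$

Since $z\notin X^\circ$, it follows that $\hat C(z)<T+e$. The differences $\hat w_i(z_i)-\frac12(\hat w_i(x_i)+\hat w_i(x_i^0))$ are non-negative, and their sum is thus less than $e$. Hence

$$0\le\hat C_{\le t}(z)-\frac{\hat C_{\le t}(x)+\hat C_{\le t}(x^0)}2<e. \tag{1}$$

Let $x'$ be another far point, with midpoint $z'$, and suppose that $|\hat F_{\le t}(z)-\hat F_{\le t}(z')|\le D/2$. The point $z''=(z'_1,\dots,z'_t,z_{t+1},\dots,z_k)$ satisfies $\hat F(z'')<\beta+e-D/2\le\beta-e$. Since $z''\notin X^\circ$,

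$$\hat C_{\le t}(z')-\hat C_{\le t}(z)=\hat C(z'')-\hat C(z)<e .$$

The same holds with $z$ and $z'$ exchanged. By (1), $|\hat C_{\le t}(x)-\hat C_{\le t}(x')|<4e$, and so $|C_{\le t}(x)-C_{\le t}(x')|<5e$.

Finally, $\hat w_i\le2T$ implies $|\hat F_{\le t}|\le4kmT$. This range is covered by at most $2\sqrt{T/\Delta}+1$ intervals of length $D/2$. The far points whose midpoints have $\hat F_{\le t}$ in one such interval give at most $5e+1$ values. So all far points give $O(km\sqrt{T\Delta})$ values. Summing over the parity classes proves the lemma. $\square$

Lemma 4 leads to the following algorithm. Like Quick-BBPS of [1], it keeps a list of partial selections indexed by capacity.

**Pruned-BBPS** with a Side Problem as input

1. If $X^\circ\ne\emptyset$, output a point of $X^\circ$ and stop.
2. Let $\mathcal L_0$ contain only the empty vector.
3. For $t=1$ to $k$, do the following:

   (a) Extend each vector of $\mathcal L_{t-1}$ by each index in $\{1,\dots,m_t\}$.

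   (b) Discard the vectors that are not prefixes of points of $X$.

   (c) For each remaining value of $C_{\le t}$, put one vector with the least $F_{\le t}$ into $\mathcal L_t$.
4. Output a solution in $\mathcal L_k$ if there is one. Otherwise report that none exists.

**Proof of Theorem 1.** For $\Delta<1$, combine Lemmas 1 and 2(b). For $1\le\Delta\le T$, use Lemma 1 and Pruned-BBPS.

Suppose that a solution exists and that Step 1 does not stop. We claim that every $\mathcal L_t$ contains a prefix of a solution. This is clear for $t=0$. If it holds for $t-1$, then Step 3(a) generates a prefix of a solution, and this prefix survives Step 3(b). The vector kept for it in Step 3(c) has the same capacity and no larger $F_{\le t}$, so the same suffix completes it to a solution. This proves correctness.

Steps 1 and 3(b) use Lemma 2(a). By Lemma 4, it is applied $O(6^kk^3m^2\sqrt{T\Delta})$ times, which gives the stated time. $\square$

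**Remark 1.** Under SETH, an exponential dependence on $n$ cannot be avoided in Theorem 1. Given a Subset Sum instance with positive integers $a_1,\dots,a_n\le t$ and target $t$, take the concave histograms $V^i=(a_i,2a_i,2a_i)$ and $T=3\sum a_i+t\le(3n+1)t$. An optimal selection uses the pair $(2,3)$ on some set $I$ and the pair $(1,3)$ elsewhere. All three problems then minimize $\sum_{i\in I}a_i$ subject to this sum being at least $t$. By [6], SETH implies that for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum has no $O(2^{\delta n}t^{1-\varepsilon})$ algorithm. This simple example says nothing once a factor $2^n$ is allowed.

## 4. Matching Lower Bounds for the BBPS Problem

In this section, we show that no dependence on $n$ allows a smaller exponent than that of Pruned-BBPS.

**Theorem 2.** *Assume SETH. For every rational $\alpha\in[0,1]$ and every $\varepsilon>0$ there is a $\delta>0$ such that, for every function $f$ and constant $c_0$, none of the three problems can be solved in time*

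$$f(n)\,m^{\delta n+c_0}\,T^{(1+\alpha)/2-\varepsilon}$$

*on instances with $\Delta\le T^\alpha$. This holds even if all histograms are increasing and log-concave, with entries at most $T$. For $\alpha=0$, each histogram may further be required to be an arithmetic progression plus a $0/1$ vector.*

On these instances $N\le nmT$, so the factor $\mathrm{poly}(\log N)$ in Theorem 1 does not affect the comparison.

We first turn a formula into one linear congruence. A prefix sum of an arithmetic progression is quadratic in the index, so we also need to control a quadratic form. This is the purpose of part (c) below.

**Lemma 5.** *Fix positive integers $K,c,n$ and a rational $\theta\in[0,1]$. From a $K$-CNF formula $\Phi$ with $\nu$ variables and at most $c\nu$ clauses, one can compute an integer $L$, sets $Y_1,\dots,Y_n\subseteq\{1,\dots,L\}$, coprime positive integers $M_1,M_2$, and integers $u_1,\dots,u_n$ with the following properties, where $Y=\prod_iY_i$.*

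*(a) $L\le2^{Kc\nu/n+o(\nu)}$, $M_1\le2^{(1-\theta)\nu+o(\nu)}$ and $M_2\le2^{\theta\nu+o(\nu)}$. If $\theta=0$, then $M_2=1$.*

*(b) $\Phi$ is satisfiable if and only if $\sum u_iy_i\equiv0\pmod{M_1M_2}$ for some $y\in Y$.*

*(c) If $y\in Y$ and $\sum u_iy_i\equiv0\pmod{M_1}$, then $\sum u_iy_i^2\equiv0\pmod{M_1}$.*

*The time is $2^{o(\nu)}L^{O(1)}$, with an absolute constant in the exponent of $L$.*

**Proof.** Divide the clauses into $n$ groups of at most $\lceil c\nu/n\rceil$ clauses. Give color 2 to $\lfloor\theta\nu\rfloor$ variables and color 1 to the others, and ignore variables that occur in no clause. Put two variables in the same *cell* if they have the same color and occur in the same set of groups. For a cell $P$, call this set of groups $I_P$. There are at most $2^{n+1}$ cells, which is a constant.

We encode the assignments of $P$ by Behrend's construction. Let

$$s=\lceil\sqrt\nu\rceil+2,\qquad R=\big\lceil(s2^{|P|})^{1/(s-2)}\big\rceil.$$

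The vectors in $\{0,\dots,R-1\}^s$ have at most $sR^2$ different norms, so at least $2^{|P|}$ of them lie on one sphere about the origin. Read as integers in base $nR$, they give distinct *codes* for the assignments of $P$. All codes are below $(nR)^s\le2^{|P|+O(\sqrt\nu)}$. An equation $a_1+\dots+a_d=da$ between codes, with $d\le n$, involves no carries. By strict convexity of the ball, it forces $a_1=\dots=a_d=a$.

Choose distinct primes $q_P$ with $n(nR)^s<q_P\le2^{|P|+o(\nu)}$. They exist by Bertrand's postulate, because the number of cells is constant. Let $M_1$ and $M_2$ be the products of the primes of colors 1 and 2. Put

$$Q_i=\prod_{P:\,i\in I_P}q_P,\qquad L=\max_iQ_i.$$

The cells with $i\in I_P$ partition the at most $K\lceil c\nu/n\rceil$ variables of group $i$. This gives (a).

For each assignment to the variables of group $i$ that satisfies its clauses, put one integer into $Y_i$. It is the unique $y\in\{1,\dots,Q_i\}$ that is congruent modulo $q_P$ to the code of the assignment on $P$, for every $P$ with $i\in I_P$. By Chinese remaindering, choose $0\le u_i<M_1M_2$ such that, modulo each $q_P$,

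$$u_i\equiv\begin{cases}0&\text{if }i\notin I_P,\\ 1-|I_P|&\text{if }i=\min I_P,\\ 1&\text{otherwise.}\end{cases}$$

Let $y\in Y$, and let $a_i$ be the code on $P$ carried by $y_i$, for $i\in I_P$. Modulo $q_P$, the sum $\sum u_iy_i$ equals

$$\sum_{i\in I_P\setminus\{\min I_P\}}a_i-(|I_P|-1)\,a_{\min I_P}.$$

This integer has absolute value below $q_P$. So it vanishes modulo $q_P$ exactly when all groups in $I_P$ agree on $P$, which proves (b). When they agree on a code $a$, we get $\sum u_iy_i^2\equiv a^2\sum_{i\in I_P}u_i\equiv0\pmod{q_P}$, which proves (c).

Every $q_P$ is at most $L$. Hence exhaustive search finds the codes, the primes and the sets $Y_i$ in the stated time. $\square$

### 4.1 Constructing the histograms

Apply Lemma 5 with $\theta=2\alpha/(1+\alpha)$. Put

$$m=\max\{2L+2,\,24n\},\qquad \lambda=m^4M_1,\qquad h(j)=j(j-1)/2.$$

Let $b_i$ be the integer with $M_1\le b_i<2M_1$ and $b_i\equiv u_i\pmod{M_1}$. In histogram $i$, call the indices $2y$ with $y\in Y_i$ *marked*.

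The slopes of the histograms will check the congruence modulo $M_1$. A perturbation $\gamma_i$ will enforce the marks and check the congruence modulo $M_2$.

If $\alpha=0$, put $H=1$, $W=m^5$ and $\varphi_i=0$. Let $\gamma_i$ be $1$ on marked indices and $0$ elsewhere.

If $\alpha>0$, put $H=m^5M_2$ and $W=\max\{m^5H,\lceil(6H)^{1/\alpha}/M_1^2\rceil\}$. For $y\in Y_i$, define

$$g_i(y)=\Big\lfloor\frac{n\,b_i\,h(2y)}{M_1}\Big\rfloor,\qquad \varphi_i(y)=nM_2\,g_i(y)+(u_iy\bmod M_2).$$

Since $g_i(y)<nm^2$, we have $0\le m\varphi_i(y)<H$. Define

$$E_i(2y)=m\varphi_i(y)-H,\qquad E_i(2y+1)=(m+1)\varphi_i(y)\qquad(y\in Y_i),$$

and let $E_i$ be zero elsewhere. Put $\gamma_i(j)=E_i(j+1)-E_i(j)$, so that $\sum_{s=1}^{j-1}\gamma_i(s)=E_i(j)$. For unmarked $j$ we have $-H\le E_i(j+1)\le0\le E_i(j)\le 2H$.

In both cases, therefore, $W\ge m^5H$, $0\le m\varphi_i<H$, and

$$|\gamma_i|\le3H,\qquad \gamma_i(2y)=H+\varphi_i(y)\ \text{ for }y\in Y_i,\qquad \gamma_i(j)\le0\ \text{ for unmarked }j. \tag{2}$$

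The histograms are

$$V^i_j=Wb_i(\lambda+j)+\gamma_i(j)\qquad(1\le j\le m).$$

We use them with each of the capacities

$$T_{z,\tau}=\sum_iV^i_m+W\Big(\lambda\sum_ib_i+2zM_1\Big)+nH+\tau ,$$

where $z,\tau$ are integers with $0\le z<m^2$, $0\le\tau<H$ and $M_2\mid\tau$. This gives at most $m^7$ instances. We discard the infeasible ones.

**Lemma 6.** *Every instance satisfies the restrictions of Theorem 2, and its capacity satisfies $T\le m^{O(1)}2^{2\nu/(1+\alpha)+o(\nu)}$. The exponent of $m$ depends only on $\alpha$.*

**Proof.** Put $B=Wb_i$ and $U_j=B(\lambda+j)$. Then $B\ge mH\lambda\ge24H\lambda$. By (2), $V^i$ is positive and increasing, so its entries are at most $V^i_m\le T$. Moreover,

$$(V^i_j)^2-V^i_{j-1}V^i_{j+1}\ge(U_j-3H)^2-(U_{j-1}+3H)(U_{j+1}+3H)=B\big(B-12H(\lambda+j)\big)\ge0 .$$

If $\alpha=0$, then $U\le V^i\le U+1$, and so $\Delta\le1$. If $\alpha>0$, then $|V^i-U|\le 3H$, and so $\Delta\le6H\le(WM_1^2)^\alpha\le T^\alpha$.

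Finally, $T\le m^{O(1)}WM_1^2$. This is $m^{O(1)}M_1^2$ for $\alpha=0$, and at most $m^{O(1)}\max\{M_1^2M_2,\,M_2^{1/\alpha}\}$ for $\alpha>0$. The bound follows from Lemma 5(a), because $2-\theta=2/(1+\alpha)$ and, for $\alpha>0$, also $\theta/\alpha=2/(1+\alpha)$. $\square$

### 4.2 Correctness of the construction

**Lemma 7.** *The following statements hold for each of the three objectives.*

*(a) If an optimal selection of some instance has capacity exactly $T_{z,\tau}$, then $\Phi$ is satisfiable.*

*(b) If $\Phi$ is satisfiable, then there is a feasible instance in which every optimal selection has capacity exactly $T_{z,\tau}$.*

**Proof.** The histograms are positive and increasing. Replacing $r_i<m$ by $m$ therefore increases $C$ and strictly improves all three objectives. So it suffices to consider selections with $r_1=\dots=r_n=m$, which we write as $\ell=(\ell_1,\dots,\ell_n)$.

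Put $T=T_{z,\tau}$ and $d(\ell)=\sum b_i\ell_i-2zM_1$. Then

$$C(\ell)-T=W\,d(\ell)+\Big(\sum_i\gamma_i(\ell_i)-nH-\tau\Big), \tag{3}$$

$$S(\ell)=W\lambda\sum_ib_i(\ell_i-1)+W\sum_ib_i\,h(\ell_i)+\sum_i\sum_{j<\ell_i}\gamma_i(j). \tag{4}$$

The bracket in (3) has absolute value at most $5nH<W$. Hence every feasible $\ell$ is of one of two types.

* *Type 1:* $d(\ell)\ge1$. Then $0<C(\ell)-T\le2W\,d(\ell)$.
* *Type 2:* $d(\ell)=0$. Then $\sum\gamma_i(\ell_i)\ge nH$. By (2) and $m\varphi_i<H$, a single unmarked index would make this sum smaller than $nH$. So $\ell=2y$ for some $y\in Y$, with $\sum b_iy_i=zM_1$ and $C(\ell)-T=\sum\varphi_i(y_i)-\tau$.

Note that $\varphi_i(y)\equiv u_iy\pmod{M_2}$. For $\alpha=0$ this holds because $M_2=1$.

For (a), a selection of capacity $T$ has type 2 and $\sum\varphi_i(y_i)=\tau$. Thus $\sum u_iy_i$ vanishes modulo both $M_1$ and $M_2$, and Lemma 5(b) applies.

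For (b), take $y$ from Lemma 5(b), and set $z=\sum b_iy_i/M_1$ and $\tau=\sum\varphi_i(y_i)$. Then $z$ is an integer below $2nL\le m^2$, and $\tau$ is a multiple of $M_2$ below $H$. By (3), $\ell=2y$ has capacity exactly $T$. We claim that every $\ell'$ with $C(\ell')>T$ satisfies

$$S(\ell')-S(\ell)\ge m\,\big(C(\ell')-T\big). \tag{5}$$

First, suppose that $\ell'$ has type 1, and write $d=d(\ell')$. By (4),

$$S(\ell')-S(\ell)\ge W\lambda d-Wnm^2M_1-6nmH\ge Wd\,(m^4-m^3-1)\ge2mWd ,$$

which gives (5).

Next, suppose that $\ell'=2y'$ has type 2. Then $\sum\varphi_i(y'_i)>\sum\varphi_i(y_i)$, so $\alpha>0$. The remainders in the definition of $\varphi_i$ sum to less than $nM_2$. Hence $\sum g_i(y_i')\ge\sum g_i(y_i)$. Put

$$Z=\frac1{M_1}\sum_ib_i\,h(2y_i),\qquad Z'=\frac1{M_1}\sum_ib_i\,h(2y'_i).$$

Since $h(2y)=2y^2-y$, Lemma 5(c) shows that $Z$ and $Z'$ are integers. The definition of $g_i$ gives

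$$nZ'\ge\sum_i g_i(y'_i)\ge\sum_i g_i(y_i)>nZ-n,$$

and so $Z'\ge Z$. The first term of (4) is the same for $\ell$ and $\ell'$, and the last term is given by $E_i$. Therefore

$$S(\ell')-S(\ell)=WM_1(Z'-Z)+m\sum_i\big(\varphi_i(y_i')-\varphi_i(y_i)\big)\ge m\,\big(C(\ell')-T\big).$$

This proves (5).

By (5), $\ell'$ is strictly worse than $\ell$ for the objectives $S$ and $S+C$. Since the histograms are increasing, $S(\ell)<mT$. Thus

$$\frac{S(\ell')}{C(\ell')}\ge\frac{S(\ell)+m\,(C(\ell')-T)}{T+(C(\ell')-T)}>\frac{S(\ell)}T,$$

and $\ell'$ is strictly worse for the ratio as well. $\square$

**Proof of Theorem 2.** We may assume $\varepsilon<1/2$. By SETH, choose $K$ such that $K$-SAT has no $O(2^{(1-\varepsilon/4)\nu})$ algorithm. Let $c$ be an integer sparsification constant for $K$ and $\eta=\varepsilon/4$, and put $\delta=\varepsilon/(8Kc)$.

Suppose that an algorithm with the stated time exists. Given a $K$-CNF formula, sparsify it. For each resulting formula, build the instances of Section 4.1, with a constant $n$ chosen below, and solve them. By Lemma 7, the input formula is satisfiable exactly when some output has capacity equal to its $T_{z,\tau}$.

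By Lemma 5(a), $m\le2^{Kc\nu/n+o(\nu)}$, and so $m^{\delta n}\le2^{\varepsilon\nu/8+o(\nu)}$. By Lemma 6,

$$T^{(1+\alpha)/2-\varepsilon}\le m^{O(1)}\,2^{(1-\varepsilon)\nu+o(\nu)}.$$

The total time, including the construction, is therefore at most

$$2^{\varepsilon\nu/4}\cdot f(n)\,m^{c_1}\cdot2^{\varepsilon\nu/8}\cdot2^{(1-\varepsilon)\nu+o(\nu)},$$

where $c_1$ depends only on $\alpha$ and $c_0$. Fix $n\ge8Kcc_1/\varepsilon$. Then $f(n)$ is a constant and $m^{c_1}\le2^{\varepsilon\nu/8+o(\nu)}$. The total is at most $2^{(1-\varepsilon/2)\nu+o(\nu)}$, which contradicts the choice of $K$. $\square$

## 5. CONCLUDING

We have determined the best exponent of the capacity for the BBPS problem and both MHM problems on integer histograms, assuming SETH and allowing any dependence on $n$ and a polynomial in the input length. It is $0$ for defect below one, and $(1+\alpha)/2$ for defect at most $T^\alpha$ with rational $\alpha\in[0,1]$. Under these conditions, the exponent obtained by Jhong and Wu is optimal on log-concave histograms, and can be lowered to one half, but no further, on histograms of defect at most one.

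These are worst-case bounds for inputs given as histograms. Because of its factor $n^{O(n)}$, Pruned-BBPS is not proposed as a practical replacement for Quick-BBPS. The best polynomial dependence on $m$ is not settled here.
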